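# A SHARP DENSITY CONDITION IN THE TRUNCATED NEWTON-CG THEORY FOR A PERIODIC FILTRATION PROBLEM WITH PARTIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke's analysis of the truncated Newton-CG algorithm rests on a bound for the Taylor remainder. This bound is known to hold when the diffusion coefficient of a parabolic equation is sought from data on the entire domain. This paper determines how far these data can be thinned out. The setting is a torus of dimension $N\ge2$, with coefficients in $H^s$, $s>N/2$ an integer, near a smooth background whose flow is smooth, nondegenerate, and starts from rest. The remainder bound holds if and only if the observation measure satisfies an explicit density condition, which admits sets of arbitrarily small volume. Otherwise the tangential cone condition fails with every constant, and there are Newton steps arbitrarily close to the background which increase the error. In a two-dimensional example which misses the critical density by an arbitrarily slowly decaying factor, the stopping rule of the first inner iteration cannot be met at all, although the coefficient is locally identifiable.

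**Key words.** Nonlinear ill-posed problems, inexact Newton method, tangential cone condition, parameter identification, partial data.

**AMS subject classifications.** 65J20, 35R30

## 1. Introduction.

Convergence proofs for Newton type methods for an ill-posed equation $F(a)=u$ usually require that the linearization error be small compared with the change in the data. Hanke [7] proved local convergence and regularizing properties of a truncated Newton-CG algorithm under the hypothesis that

$$\|F(\tilde a)-F(a)-F'(a)(\tilde a-a)\|\le C\,\|\tilde a-a\|\,\|F(\tilde a)-F(a)\| \tag{1.1}$$

for all $a,\tilde a$ in a ball. This may be relaxed to the *tangential cone condition* of [8],

$$\|F(\tilde a)-F(a)-F'(a)(\tilde a-a)\|\le \eta\,\|F(\tilde a)-F(a)\| , \tag{1.2}$$

with sufficiently small $\eta$; the later theory of inexact Newton methods is built on (1.2) as well, cf. [12]. The motivating application in [7] is the recovery of the transmissivity $a$ of an aquifer $\Omega$ from possibly partial knowledge of the head $u$, where

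$$u_t-\operatorname{div}(a\nabla u)=f . \tag{1.3}$$

The verifications of (1.1) quoted there, [5, Ex. 11.1] and [6], concern observations in all of $\Omega$. Full observations are also assumed in the treatment of parabolic problems by Kaltenbacher, Nguyen and Scherzer [10]. For other problems with incomplete data, (1.2) has been obtained on finite dimensional parameter spaces, e.g., by Eller and Rieder [4], or for special pairs $a,\tilde a$, as in Kindermann's work [11] on impedance tomography. These results leave open which partial observations of (1.3) are covered by Hanke's theory.

The present paper answers this question for periodic boundary conditions in dimension $N\ge2$, and for coefficients in $H^s$, $s>N/2$ an integer, near a smooth background with a nondegenerate flow (see Sect. 2). Let the misfit be integrated in space against a finite measure $\mu\ne0$. It is shown that (1.1) holds near the background if and only if, for some $c>0$,

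$$\mu(B(z,r))\ \ge\ c\,r^{2s+N-2}\int_\Omega\frac{d\mu(x)}{(r+|x-z|)^{2N-2}}\,,\qquad z\in\Omega,\quad 0<r\le\tfrac14 . \tag{1.4}$$

The same condition is equivalent to (1.2) with any finite constant, and also to the monotonicity of the iteration error near the background. Thus no weaker hypothesis on $\mu$ can yield the monotonicity on which the analysis in [7] depends.

For data on a set $\omega\subset\Omega$ it suffices that every ball of radius $r$ contain a portion of $\omega$ of volume $cr^{2s}$, or $cr^{2s}\log(1/r)$ if $N=2$. These orders cannot be lowered. For $N=2$ and a particular flow, sets just below the threshold are constructed for which the algorithm is not even well-defined, whatever its tolerance.

## 2. The problem and the algorithm.

Let $\Omega=\mathbb R^N/\mathbb Z^N$, $N\ge2$. Differences $x-z$ are understood as shortest representatives, and $B(z,r)$ is a closed ball. The time interval is $(0,1)$, and functions of $(x,t)$ are regarded as functions of $x$ with values in $H=L^2(0,1)$. The norm of $H$ is written $|\cdot|_H$, and that of $H^k(\Omega;H)$ is written $\|\cdot\|_k$. Put $L_a=\partial_t-\operatorname{div}(a\nabla\,\cdot\,)$. *All equations for $L_a$ are solved with zero initial values.*

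The following assumptions are made throughout. The source $f\in C^\infty(\Omega\times[0,1])$ vanishes near $t=0$, and $u(a)$ denotes the solution of (1.3). The background $a_*\in C^\infty(\Omega)$ is positive, so that $u_*=u(a_*)$ is smooth and vanishes near $t=0$. The flow is *nondegenerate*: for some $c>0$,

$$|\xi\cdot\nabla u_*(x)|_H\ge c\,|\xi|\,,\qquad x\in\Omega,\ \xi\in\mathbb R^N . \tag{2.1}$$

Condition (2.1) can always be achieved by an arbitrarily small change of $f$. It suffices to add to $u_*$ a small multiple of $\sum\theta_j(t)U_j(x)$, where the $\nabla U_j$ span $\mathbb R^N$ everywhere, and the $\theta_j$ are orthonormal test functions supported in the initial period of rest.

Given an integer $s>N/2$ and a finite Borel measure $\mu\neq0$ on $\Omega$, let

$$\mathcal X=H^s(\Omega),\qquad \mathcal Y=L^2(\Omega,\mu;H),\qquad F(a)=u(a)\in\mathcal Y .$$

Norms without subscript refer to $\mathcal X$ or $\mathcal Y$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. The integral in (1.4) is abbreviated by $W(z,r)$.

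The algorithm of [7] has a tolerance $0<\rho<1$. Given $a_n$ and data $\tilde u$, it sets $T=F'(a_n)$ and $y=\tilde u-F(a_n)$, and applies the conjugate gradient method, started at zero, to $T^\star Te=T^\star y$. This inner iteration returns its first iterate $\hat e$ with

$$\|y-T\hat e\|<\rho\,\|y\| , \tag{2.2}$$

and then $a_{n+1}=a_n+\hat e$. Two results of [7] will be used.

**(H1)** ([7, Theorem 3.1 and Lemma 3.2].) If $e\in\mathcal X$ satisfies $\|y-Te\|<\frac12\rho^2\|y\|$, then the inner iteration terminates, and $\|e-\hat e\|<\|e\|$.

**(H2)** ([7, Theorems 4.2 and 5.3].) Let $F'$ be bounded and continuous, and let (1.1) hold, in a ball around a solution $a^\dagger$. If $\|a_0-a^\dagger\|$ is sufficiently small, then for exact data $\|a_n-a^\dagger\|$ decreases and $a_n$ converges to a solution. For noise level $\delta$, shorten the last inner step so as to obtain equality in (2.2), and stop as soon as $\|y\|\le\tau\delta$, where $\rho^2\tau>2$. Then the final iterates converge to a solution in the ball as $\delta\to0$.

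## 3. Preliminaries about the diffusion equation.

The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $N,s,a_*,f,\mu$ and on fixed auxiliary functions; $A\asymp B$ means $A\lesssim B\lesssim A$. Fix a ball $\mathcal B_0\subset\mathcal X$ around $a_*$ whose elements have a common positive lower bound. They are then also bounded in some Hölder space. The following standard estimates are uniform for $a\in\mathcal B_0$.

If $L_aw=\operatorname{div}g+g_0$, then

$$\|w\|_1\lesssim\|g\|_0+\|g_0\|_0\,,\qquad \|w\|_{s+1}\lesssim\|g\|_s+\|g_0\|_s\,. \tag{3.1}$$

The first inequality is the energy estimate. The second is the energy estimate for the differentiated equation: for $|\alpha|\le s$ the commutator $\partial^\alpha(a\nabla w)-a\,\partial^\alpha\nabla w$ is bounded in $L^2(\Omega)$ by $C\|a\|_{H^s}\|w\|_{H^{s+3/4}}$, and is absorbed by interpolation and Gronwall's lemma.

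For $h=\tilde a-a$ and $w=u(\tilde a)-u(a)$ one has

$$L_aw=\operatorname{div}(h\nabla u(\tilde a)),\qquad L_a\,u'(a)h=\operatorname{div}(h\nabla u(a)),\qquad L_a(w-u'(a)h)=\operatorname{div}(h\nabla w). \tag{3.2}$$

Since $H^s$ is an algebra, $a\mapsto u(a)$ is differentiable with a bounded Lipschitz derivative as a map from $\mathcal B_0$ into $H^{s+1}(\Omega;H)\subset C^1(\Omega;H)$. In particular, $F$ is well-defined for every $\mu$, and

$$\sup_\Omega|\nabla w|_H\lesssim\|w\|_{s+1}\lesssim\|h\| . \tag{3.3}$$

Next, let

$$I\phi(x)=\int_\Omega|x-x'|^{1-N}\phi(x')\,dx' .$$

The heat kernel of $L_a$ is symmetric. For $0<t\le 1$ this kernel and its first spatial derivatives are bounded by $Ct^{-(N+1)/2}\exp(-c|x-x'|^2/t)$. This follows from Aronson's Gaussian bound [1] and the interior gradient estimate for equations with Hölder coefficients [13, Ch. IV]. The time integral of this majorant is $O(|x-x'|^{1-N})$. Duhamel's formula and Young's inequality in $t$ therefore give

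$$|w(x)|_H\lesssim I\big(|g|_H+|g_0|_H\big)(x)\qquad\text{if }L_aw=\operatorname{div}g+g_0 . \tag{3.4}$$

In all applications both sides are continuous, so that (3.4) holds at every point. Finally,

$$I1_{B(z,r)}(x)\lesssim r^N(r+|x-z|)^{1-N},\qquad\text{whence}\qquad\|I1_{B(z,r)}\|_\mu\lesssim r^NW(z,r)^{1/2}. \tag{3.5}$$

## 4. Sufficiency of the density condition.

For $w\in H^{s+1}(\Omega;H)$ write $n=|w|_H+|\nabla w|_H$. By (3.2) and (3.4) the Taylor remainder is dominated by $I(h^2)+I(n^2)$. The first lemma eliminates $h$ from this bound. It holds for every $\mu$.

**LEMMA 4.1.** *There is a ball $\mathcal B\subset\mathcal B_0$ around $a_*$ such that for $a,\tilde a\in\mathcal B$, $h=\tilde a-a$ and $w=u(\tilde a)-u(a)$,*

$$\|h\|_{L^2}\lesssim\|n\|_{L^2}\,,\qquad\|I(h^2)\|_\mu\lesssim\|I(n^2)\|_\mu\,. \tag{4.1}$$

*Proof.* Let $\epsilon$ be the radius of $\mathcal B$, and $\tilde n=n+\epsilon|h|$. By (3.2) and (3.3),

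$$\operatorname{div}(h\nabla u_*)=w_t-\operatorname{div}g,\qquad g=a\nabla w+h\nabla(u(\tilde a)-u_*),\qquad|g|_H\lesssim\tilde n . \tag{4.2}$$

According to (2.1), for each $x$ the vectors $\int\theta\,\nabla u_*(x,t)\,dt$ with $\theta\in C_c^\infty(0,1)$ fill $\mathbb R^N$. Local matrix inversion and a partition of unity thus provide $\zeta_i\in C_c^\infty(\Omega\times(0,1))$ such that $\int\zeta_i\nabla u_*\,dt$ is the $i$th unit vector for all $x$. Multiplying (4.2) by $\zeta_i$ and integrating in time, by parts in the term $w_t$, one obtains

$$\nabla h+h\,b=\operatorname{div}G+g_1,\qquad|G|+|g_1|\lesssim\tilde n . \tag{4.3}$$

Here $G$ is a matrix field, and the smooth vector field $b$ with $b_i=\int\zeta_i\Delta u_*\,dt$ is independent of $a$ and $\tilde a$.

The function $\nu=\int_0^1(1-t)|\nabla u_*|^2dt$ is positive, and every $\phi\in L^2(\Omega)$ satisfies

$$\|\phi\|_{L^2}\lesssim\|\nabla\phi+\phi\, b\|_{H^{-1}}+\Big|\int_\Omega\phi\,\nu\,dx\Big| . \tag{4.4}$$

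Indeed, this is clear with $\|\phi\|_{H^{-1}}$ as the last term. If (4.4) were false, compactness would therefore produce $\phi\ne0$ with $\nabla\phi=-\phi\,b$ and $\int\phi\nu=0$. But such a $\phi$ is smooth and solves a linear ordinary differential equation along every line. Hence it has no zero, which is a contradiction. Testing (4.2) with $(1-t)u_*$ gives $|\int h\nu|\lesssim\|\tilde n\|_{L^2}$. Thus $\|h\|_{L^2}\lesssim\|\tilde n\|_{L^2}$ by (4.3) and (4.4), and the first assertion follows for small $\epsilon$.

Let $\Delta^{-1}$ be the inverse Laplacian on functions of mean zero. The kernel of $\Delta^{-1}\operatorname{div}$ is $O(|x-x'|^{1-N})$, and the mean of $h$ is dominated by $I|h|$. Consequently, (4.3) implies

$$|h|\lesssim|\Delta^{-1}\operatorname{div}\operatorname{div}G|+I\tilde n+I|h|\qquad\text{a.e.} \tag{4.5}$$

Take $0\le\phi\in L^2(\mu)$, $\phi\neq0$, and put $V(x')=\int|x-x'|^{1-N}\phi(x)\,d\mu(x)$. Let $M$ be the Hardy–Littlewood maximal operator. Since $M(|\cdot|^{1-N})\lesssim|\cdot|^{1-N}$, one has $\int V\,dx\lesssim MV\lesssim V$, with constants independent of $\phi$. In other words, $V$ is a Muckenhoupt $A_1$ weight. For such weights $M$ and the singular integral operator $\Delta^{-1}\operatorname{div}\operatorname{div}$ are bounded on $L^2(V\,dx)$, with bounds depending only on $N$ and the $A_1$ constant [15, 3]. Denote the norm of this space by $\|\cdot\|_V$.

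Splitting the integral at distance $\kappa\le1$, as in [9], gives $I|h|\lesssim\kappa Mh+\kappa^{1-N}\|h\|_{L^2}$, and similarly $I\tilde n\lesssim M\tilde n$. By the first assertion, $\|h\|_{L^2}^2\int V\lesssim\|n\|_V^2$. Hence (4.5) yields

$$\|h\|_V\lesssim(\epsilon+\kappa)\|h\|_V+\kappa^{1-N}\|n\|_V .$$

The left-hand side is finite because $h$ is bounded. For small $\epsilon$ and $\kappa$ it follows that

$$\int I(h^2)\,\phi\,d\mu=\|h\|_V^2\lesssim\|n\|_V^2=\int I(n^2)\,\phi\,d\mu .$$

As $\phi$ was arbitrary, the second assertion is proved. □

The density condition enters through an interpolation inequality. The device of balancing two local terms and then applying a covering theorem is classical for multiplicative inequalities, cf. Maz'ya [14, Sect. 1.4].

**LEMMA 4.2.** *If* (1.4) *holds, then $\|I(n^2)\|_\mu\lesssim\|w\|_{\mathcal Y}\,\|w\|_{s+1}$ for all $w\in H^{s+1}(\Omega;H)$.*

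*Proof.* For $B=B(z,r)$, $r\le\frac14$, let

$$A(B)^2=\int_B|w|_H^2\,d\mu,\qquad S(B)^2=\int_B|\nabla^{s+1}w|_H^2\,dx .$$

The averaged Taylor polynomial $P$ of $w$ of degree $s$ satisfies

$$\sup_B\big(|w-P|_H+r|\nabla(w-P)|_H\big)\lesssim r^{s+1-N/2}S(B),\qquad r\sup_B|\nabla P|_H\lesssim\sup_B|P|_H .$$

These are the Bramble–Hilbert and Markov inequalities, applied to the inner products with unit vectors of $H$. By the second one, $|P|_H\ge\frac12\sup_B|P|_H$ on a ball $B'=B(z',r')\subset B$ with $r'\asymp r$. Since $W(z',r')\gtrsim W(z,r)$, condition (1.4) gives $\mu(B')\gtrsim r^{2s+N-2}W(z,r)$. Integration over $B'$ shows that

$$\sup_B|P|_H\lesssim\mu(B')^{-1/2}A(B)+r^{s+1-N/2}S(B).$$

Therefore,

$$\sup_Bn\lesssim\alpha(r)+\beta(r),\qquad\alpha(r)=\frac{A(B)}{r^{s+N/2}\,W(z,r)^{1/2}}\,,\qquad\beta(r)=r^{s-N/2}S(B). \tag{4.6}$$

Fix $z$ with $n(z)>0$. Since $\beta(r)\to0$ as $r\to0$, (4.6) shows that $\alpha(r)\ge\beta(r)$ for small $r$. Let $r_z$ be the supremum of all $r\le\frac14$ with this property. As functions of $r$, $A(B)$ is nondecreasing and right continuous, while $S(B)$ and $W$ are continuous. Hence $\alpha(r_z)\ge\beta(r_z)$, with equality if $r_z<\frac14$.

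If $r_z=\frac14$, then $n(z)\lesssim\|w\|_{\mathcal Y}$ because $W\gtrsim1$. Otherwise, on $B=B(z,r_z)$,

$$n^2\lesssim\alpha(r_z)\beta(r_z)=r_z^{-N}W(z,r_z)^{-1/2}A(B)S(B).$$

By Besicovitch's theorem the points of the second kind are covered by countably many of these balls, $B_i=B(z_i,r_i)$, with overlap bounded in terms of $N$. Thus,

$$n^2\lesssim\|w\|_{\mathcal Y}^2+\sum_ir_i^{-N}W(z_i,r_i)^{-1/2}A(B_i)S(B_i)\,1_{B_i}\,.$$

Now (3.5), the triangle inequality and the Cauchy–Schwarz inequality give

$$\|I(n^2)\|_\mu\lesssim\|w\|_{\mathcal Y}^2+\sum_iA(B_i)S(B_i)\lesssim\|w\|_{\mathcal Y}\|w\|_{s+1}\,.\qquad\square$$

**THEOREM 4.3.** *Under the assumptions of Sect. 2, let $\mu$ satisfy* (1.4). *Then there is a ball around $a_*$ in which* (1.1) *holds, together with*

$$\|\tilde a-a\|_{L^2}^2\lesssim\|\tilde a-a\|\,\|F(\tilde a)-F(a)\| . \tag{4.7}$$

*Proof.* By (3.2), (3.4), the two lemmas, and (3.3),

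$$\|w-F'(a)h\|_{\mathcal Y}\lesssim\|I(|h|\,n)\|_\mu\lesssim\|I(n^2)\|_\mu\lesssim\|w\|_{\mathcal Y}\,\|h\| .$$

This is (1.1). Since $\|n\|_{L^2}^2\lesssim I(n^2)$ everywhere, (4.7) follows from (4.1) and the last inequality. □

Under (1.4), therefore, (H2) applies to all $a_0$ and $a^\dagger$ in a sufficiently small ball around $a_*$, and by (4.7) the limit is $a^\dagger$.

## 5. Necessity of the density condition.

A poorly observed ball can carry a perturbation whose first order effect is almost confined to that ball, while its second order effect is a dipole field. The latter phenomenon is familiar from small amplitude homogenization [16] and from the theory of small inclusions [2]. Here both effects have to be estimated pointwise, since $\mu$ is arbitrary.

Let $m=s+N+2$, fix a real function $\psi\ne0$ in $C_c^\infty(\{|\xi|<1\})$, and put

$$\Phi=\Delta^{m-1}\psi,\qquad K=\int_{\mathbb R^N}\Delta\Phi\;\nabla^2\Phi\,d\xi .$$

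The matrix $K$ is positive definite by Plancherel's theorem. For $z\in\Omega$ and $r\le\frac18$ write $\xi=(x-z)/r$ and $d=|x-z|$, and define

$$h(x)=(\Delta\Phi)(\xi),\qquad D(x,t)=\frac{(x-z)\cdot K\nabla u_*(z,t)}{|\mathbb S^{N-1}|\,a_*(z)^2\,d^N}\,. \tag{5.1}$$

Note that $\|h\|\lesssim r^{N/2-s}$. With $L=L_{a_*}$, let $w_1$ and $w_2$ solve

$$Lw_1=\operatorname{div}(h\nabla u_*),\qquad Lw_2=\operatorname{div}(h\nabla w_1).$$

**LEMMA 5.1.** *Let $a_*+\varepsilon h\in\mathcal B_0$ and $\dot w=u'(a_*+\varepsilon h)h$. Then, uniformly in $z$, $r$ and $\varepsilon$,*

$$|\dot w|_H\lesssim r\qquad\text{in }\Omega, \tag{5.2}$$

$$|\dot w-2\varepsilon w_2|_H\lesssim r^{m-1}+\varepsilon^2r^Nd^{1-N}\qquad\text{for }d\ge2r, \tag{5.3}$$

$$|w_2-r^ND|_H\lesssim\big(r/d+d^{1/2}\big)\,r^Nd^{1-N}\qquad\text{for }d\ge2r. \tag{5.4}$$

*Proof.* Inequality (5.2) follows from (3.2)–(3.5).

Consider next $w_1$. On functions of $(x,t,\xi)$ the operator $L$ acts as $r^{-2}L^{(0)}+r^{-1}L^{(1)}+L^{(2)}$, where

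$$L^{(0)}=-a_*(x)\Delta_\xi,\qquad L^{(1)}=-2a_*\nabla_x\cdot\nabla_\xi-\nabla a_*\cdot\nabla_\xi,$$

and $L^{(2)}$ is $L$ in the variables $(x,t)$. Let $\mathcal S_k$ consist of the finite sums of terms $c(x,t)\,(\partial^\alpha\Delta^k\psi)(\xi)$, with $c$ smooth and zero near $t=0$. These spaces decrease with $k$, they are invariant under $L^{(1)}$ and $L^{(2)}$, and $L^{(0)}\mathcal S_{k-1}=\mathcal S_k$. Moreover,

$$\operatorname{div}(h\nabla u_*)=r^{-1}\nabla u_*\cdot(\nabla\Delta^m\psi)(\xi)+\Delta u_*\,(\Delta^m\psi)(\xi).$$

Starting from $\phi_1=-a_*^{-1}\nabla u_*\cdot(\nabla\Phi)(\xi)$, one can therefore choose $\phi_j\in\mathcal S_{m-j}$, independent of $z$ and $r$, with

$$L^{(0)}\phi_2=\Delta u_*\,\Delta^m\psi-L^{(1)}\phi_1,\qquad L^{(0)}\phi_j=-L^{(1)}\phi_{j-1}-L^{(2)}\phi_{j-2},\quad3\le j\le m .$$

The function $\tilde w=\sum_{j=1}^mr^j\phi_j$ is supported in $B(z,r)$, and $|L(w_1-\tilde w)|\lesssim r^{m-1}1_{B(z,r)}$. By (3.4) and (3.1),

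$$|w_1|_H\lesssim r^{m-1}\quad\text{for }d\ge r,\qquad\int_\Omega|h\nabla w_1-g^\circ|_H\,dx\lesssim r^{N+1}, \tag{5.5}$$

where $g^\circ=-a_*(z)^{-1}(\Delta\Phi\,\nabla^2\Phi)(\xi)\,\nabla u_*(z,t)$.

Now let $\hat w=u(a_*+\varepsilon h)-u_*$. By (3.1)–(3.3), $\|\hat w\|_1\lesssim|\varepsilon|r^{N/2}$ and $\|\dot w\|_1\lesssim r^{N/2}$. The equations

$$L(\hat w-\varepsilon w_1)=\varepsilon\operatorname{div}(h\nabla\hat w),\qquad L(\dot w-w_1)=\operatorname{div}(h\nabla\hat w+\varepsilon h\nabla\dot w)$$

then give $\|\hat w-\varepsilon w_1\|_1\lesssim\varepsilon^2r^{N/2}$ and $\|\dot w-w_1\|_1\lesssim|\varepsilon|r^{N/2}$. Hence, in

$$L(\dot w-w_1-2\varepsilon w_2)=\operatorname{div}g,\qquad g=h\nabla(\hat w-\varepsilon w_1)+\varepsilon h\nabla(\dot w-w_1),$$

the field $g$ is supported in $B(z,r)$ and satisfies $\int|g|_H\,dx\lesssim\varepsilon^2r^N$. Thus (5.3) follows from (3.4) and (5.5).

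Finally, put $w^\circ=-a_*(z)^{-1}\Delta^{-1}\operatorname{div}g^\circ$. The periodic Green's function of the Laplacian is smooth away from its pole, and near the pole it differs from the Newtonian kernel by a smooth function. As $\int g^\circ dx=-r^Na_*(z)^{-1}K\nabla u_*(z,t)$, it follows that

$$|\partial_tw^\circ|+(r+d)|\nabla w^\circ|\lesssim r^N(r+d)^{1-N}\quad\text{in }\Omega,$$

$$|w^\circ-r^ND|\lesssim r^{N+1}d^{-N}+r^N\quad\text{for }d\ge2r.$$

Furthermore,

$$L(w_2-w^\circ)=\operatorname{div}(h\nabla w_1-g^\circ)+\operatorname{div}\big((a_*-a_*(z))\nabla w^\circ\big)-\partial_tw^\circ .$$

By (3.4) and (5.5), $|w_2-w^\circ|_H\lesssim r^{N+1}d^{1-N}+r^NI(d^{1-N})$ for $d\ge2r$. Here $I(d^{1-N})$ is $O(d^{2-N})$ for $N\ge3$ and $O(1+|\log d|)$ for $N=2$, hence $O(d^{3/2-N})$ in both cases. This proves (5.4). □

When (1.4) fails, $F$ behaves along certain segments through $a_*$ like the fold $\sigma\mapsto\sigma^2$.

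**LEMMA 5.2.** *If* (1.4) *fails, then there are $\sigma_0>0$, a bounded sequence $\{h_k\}\subset\mathcal X$, and nonzero $q_k\in\mathcal Y$ such that, as $k\to\infty$, uniformly for $|\sigma|\le\sigma_0$,*

$$F'(a_*+\sigma h_k)h_k=2\sigma q_k+o(\|q_k\|),\qquad F(a_*+\sigma h_k)=F(a_*)+\sigma^2q_k+o(\|q_k\|). \tag{5.6}$$

*Proof.* By (2.1), $|D|_H\asymp d^{1-N}$. In view of (5.4) there are $\Lambda\ge2$ and $d_0>0$ such that

$$|w_2|_H\lesssim r^Nd^{1-N}\quad(d\ge\Lambda r),\qquad|w_2|_H\gtrsim r^Nd^{1-N}\quad(\Lambda r\le d\le d_0). \tag{5.7}$$

There exist $z_k\in\Omega$ and $R_k\to0$ such that, with $W_k=W(z_k,R_k)$,

$$\mu(B(z_k,R_k))=o\big(R_k^{2s+N-2}W_k\big),\qquad\mu(B(z_k,d_0))\gtrsim1 . \tag{5.8}$$

Indeed, if $\mu$ has full support, then $\inf_z\mu(B(z,r))>0$ for every $r>0$, so any sequence along which (1.4) degenerates will do. Otherwise, let $z_k$ be a fixed point outside the support at distance less than $d_0$ from it.

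The region $d\le R_k$ contributes at most $R_k^{2-2N}\mu(B(z_k,R_k))=o(W_k)$ to $W_k$. The contribution of $d>d_0$ is bounded, and hence is at most a constant times that of $d\le d_0$. Therefore the region $R_k<d\le d_0$ contributes at least a fixed fraction of $W_k$ for large $k$.

Apply Lemma 5.1 with $z=z_k$ and $r=R_k/\Lambda$, and set

$$h_k=r^{s-N/2}h,\qquad q_k=r^{2s-N}\,w_2\,1_{\{d>R_k\}},\qquad\varepsilon=\sigma r^{s-N/2}.$$

Then $\{h_k\}$ is bounded, so $a_*+\sigma h_k\in\mathcal B_0$ for $|\sigma|\le\sigma_0$, say. By (5.7), $\|q_k\|\asymp r^{2s}W_k^{1/2}$. Using (5.2) for $d\le R_k$, (5.3) for $d>R_k$, and $W_k\gtrsim1$, one finds

$$\frac{\|F'(a_*+\sigma h_k)h_k-2\sigma q_k\|}{\|q_k\|}\lesssim\Big(\frac{\mu(B(z_k,R_k))}{r^{2s+N-2}W_k}\Big)^{1/2}+r^{m-1-s-N/2}+r^{s-N/2}\longrightarrow0 .$$

Integration with respect to $\sigma$ gives the second formula. □

**THEOREM 5.3.** *Under the assumptions of Sect. 2 the following statements are equivalent.*

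(a) *The measure $\mu$ satisfies* (1.4).

(b) *Inequality* (1.1) *holds in some ball around $a_*$.*

(c) *Inequality* (1.2) *holds, with some $\eta<\infty$, in some ball around $a_*$.*

(d) *For some $\rho\in(0,1)$ there is a ball around $a_*$ with the following property. Whenever $a_0,a^\dagger$ lie in this ball and $F(a_0)\ne F(a^\dagger)$, the first inner iteration for the exact data $F(a^\dagger)$ terminates, and $\|a_1-a^\dagger\|\le\|a_0-a^\dagger\|$.*

*If these statements hold, then* (d) *is true for every $\rho\in(0,1)$.*

*Proof.* Theorem 4.3 shows that (a) implies (b). Clearly (b) implies (c). By (H1) with $e=a^\dagger-a_0$, (b) also implies (d) for every $\rho$.

Suppose now that (a) fails. Given a ball around $a_*$, fix $0<\sigma\le\sigma_0/3$ so small that the ball contains $a_*\pm3\sigma h_k$ for all $k$. For $a=a_*-\sigma h_k$ and $\tilde a=a_*+\sigma h_k$, (5.6) yields

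$$F(\tilde a)-F(a)=o(\|q_k\|),\qquad F'(a)(\tilde a-a)=-4\sigma^2q_k+o(\|q_k\|).$$

Hence (c) fails.

Next take $a_0=a_*+\sigma h_k$ and $a^\dagger=a_*-3\sigma h_k$. Let $e=a_0-a^\dagger$, which is the *opposite* of the ideal update. By (5.6), both $y=F(a^\dagger)-F(a_0)$ and $F'(a_0)e$ equal $8\sigma^2q_k+o(\|q_k\|)$. For any $\rho$ and all large $k$, (H1) therefore gives $\|e-\hat e\|<\|e\|$. Consequently,

$$\|a_1-a^\dagger\|=\|e+\hat e\|\ge2\|e\|-\|e-\hat e\|>\|a_0-a^\dagger\|,$$

and (d) fails, too. □

## 6. Wells and observation sets.

Since $1\lesssim W(z,r)\lesssim r^{2-2N}$, condition (1.4) holds for *some* $s$ if and only if $\mu(B(z,r))\gtrsim r^p$ for some $p$. In particular, it fails for every $s$ when a nonempty open set is unobserved, e.g., when there are only finitely many wells.

**EXAMPLE 6.1.** For $p>N$ let $\mu=\sum_{j\ge0}2^{-jp}\sum_x\delta_x$, where $x$ runs through the grid $2^{-j}\mathbb Z^N/\mathbb Z^N$. Every ball of radius $r$ has measure $\gtrsim r^p$. For $z=(2r,0,\dots,0)$ one has $\mu(B(z,r))\asymp r^p$ and $W(z,r)\asymp r^{2-2N}$. Hence this hierarchy of wells satisfies (1.4) if and only if $p\le2s-N$.

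The same argument shows that the sum of Lebesgue measure and $\delta_0$ satisfies (1.4) if and only if $s\ge N$. For $N=3$ and $\mathcal X=H^2$, adding one well to complete distributed data thus destroys the cone condition.

From now on $\mu$ is Lebesgue measure restricted to a measurable set $\omega$. Define

$$\varphi(r)=r^{2s}\quad(N\ge3),\qquad\varphi(r)=r^{2s}\log(1/r)\quad(N=2).$$

**PROPOSITION 6.2.** *If $|\omega\cap B(z,r)|\gtrsim\varphi(r)$ for all $z$ and $r\le\frac14$, then* (1.4) *holds. There are open sets of arbitrarily small volume with this property. On the other hand, let $\gamma:(0,\infty)\to(0,1]$ be nondecreasing with $\gamma(0+)=0$. Then there is an open dense set $\omega_\gamma$ for which* (1.4) *fails, although*

$$|\omega_\gamma\cap B(z,r)|\gtrsim\gamma(r)\varphi(r),\qquad z\in\Omega,\quad r\le\tfrac14 . \tag{6.1}$$

*Proof.* The first assertion follows from

$$r^{2s+N-2}\int_\Omega(r+|x-z|)^{2-2N}dx\asymp\varphi(r).$$

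For $R\le\frac14$ let $O(R)$ be the union, over all $j$ with $2^{-j}\le R$, of the open cubes with centers in $2^{-j}\mathbb Z^N$ and volume $\gamma(16\sqrt N\,2^{-j})\varphi(2^{-j})\le2^{-jN}$. Every ball of radius $\sqrt N\,2^{-j}$ contains a cube of level $j$. Moreover, $\sum_{2^{-j}\le R}2^{jN}\varphi(2^{-j})\lesssim R^{-N}\varphi(R)$ because $2s>N$. Therefore,

$$|O(R)\cap B(z,r)|\gtrsim\gamma(8r)\varphi(r)\quad(r\le R),\qquad|O(R)\cap B(z,R)|\lesssim\gamma(16\sqrt NR)\varphi(R). \tag{6.2}$$

With $\gamma$ replaced by $1$ this proves the second assertion, since $|O(R)|\lesssim R^{-N}\varphi(R)\to0$ as $R\to0$.

For $k\ge5$ let

$$z_k=(2^{-k},0,\dots,0),\qquad R_k=2^{-k^2},\qquad\varrho_k=2^{-k-2},\qquad B_k=B(z_k,R_k).$$

The balls $B(z_k,\varrho_k)$ are disjoint. Let $\omega_\gamma$ be the complement of the closed set $\{0\}\cup\bigcup_k(B_k\setminus O(R_k))$.

If $B(z,r/2)$ meets some $B_k$ with $R_k\ge r/8$, then $B(z,r)\cap B_k$ contains a ball of radius $r/8$, and (6.1) follows from (6.2). Otherwise, for each $B_k$ which meets $B(z,r/2)$, the shell $B(z_k,2R_k)\setminus B_k$ lies in $\omega_\gamma\cap B(z,r)$. This shell has larger volume than $B_k$, so that $|\omega_\gamma\cap B(z,r)|\ge\frac12|B(z,r/2)|$. Thus (6.1) holds in both cases, and $\omega_\gamma$ is dense.

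Finally, (6.2) gives

$$|\omega_\gamma\cap B_k|\lesssim\gamma_k\,\varphi(R_k),\qquad\gamma_k=\gamma(16\sqrt NR_k)\to0 . \tag{6.3}$$

Integration over $B(z_k,\varrho_k)\setminus B_k\subset\omega_\gamma$ shows that $R_k^{2s+N-2}W(z_k,R_k)\gtrsim\varphi(R_k)$. Hence (1.4) fails. □

## 7. Breakdown of the inner iteration.

An iteration might recover from a step in the wrong direction. For the sets $\omega_\gamma$, however, there may be no admissible step at all. The reason is that in a locally uniform flow the linearized data correspond, to leading order, to gradient fields, whereas an anisotropic dipole has a solenoidal part.

**THEOREM 7.1.** *Let $N=2$, let $s\ge2$ be an integer, and let $a_*=1$. There is a source $f$, satisfying the assumptions of Sect. 2, such that the following holds for each of the sets $\omega_\gamma$ constructed above. The operator $F$ is injective near $1$, and there are smooth coefficients $a_k^\dagger\to1$ in $H^s$ for which $y_k=F(a_k^\dagger)-F(1)\ne0$ and*

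$$\inf_{e\in\mathcal X}\frac{\|y_k-F'(1)e\|}{\|y_k\|}\longrightarrow1,\qquad k\to\infty . \tag{7.1}$$

*In particular, for every $\rho<1$ and all large $k$, no element of $\mathcal X$ satisfies* (2.2) *for the initial guess $a_0=1$ and the exact data $F(a_k^\dagger)$.*

*Proof.* Choose a Gevrey function $\theta\in C_c^\infty(0,\frac16)$ with $|\theta|_H=1$ and $|\theta^{(j)}|\le C^{j+1}(j!)^{3/2}$. Put $\theta_j(t)=\theta(t-\frac{j-1}6)$, $j=1,\dots,6$. Let $U_1,U_2\in C^\infty(\Omega)$ agree with the coordinates $x_1,x_2$ on $B(0,\frac14)$. Let $U_3,\dots,U_6$ be the functions $\sin2\pi x_i$ and $\cos2\pi x_i$, multiplied by a cutoff which is $0$ on $B(0,\frac18)$ and $1$ outside $B(0,\frac15)$. Define

$$u_*=\sum_{j=1}^6\theta_jU_j,\qquad f=Lu_*,\qquad L=\partial_t-\Delta .$$

Then (2.1) holds, and $\nabla u_*=\vartheta:=(\theta_1,\theta_2)$ on $B(0,\frac18)$. Note that $|\vartheta\cdot Z|_H=|Z|$ for $Z\in\mathbb R^2$. Since $\omega_\gamma$ is open and dense, $F(\tilde a)=F(a)$ implies $u(\tilde a)=u(a)$. Local injectivity therefore follows from Lemma 4.1.

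Move the origin to $z_k$, and write $d=|x|$, $r=R_k/2$, $\varrho=\varrho_k$, and $\ell=\log(1/r)$. Then $\nabla u_*=\vartheta$ for $d\le\frac1{16}$, and $\log(1/\varrho)=o(\ell)$. Let

$$Z(x)=\frac{x_1^2-x_2^2}{d^4}\,x,\qquad v^\circ=\vartheta\cdot Z\;1_{\{4r\le d\le\varrho/2\}},$$

so that $\|v^\circ\|^2=\pi\log(\varrho/8r)\sim\pi\ell$. It will be shown that both $y_k$ and an element of $\mathcal R(F'(1))^\perp$ are asymptotically parallel to $v^\circ$.

*Step 1: the coefficient.* In Sect. 5 take $\psi(\xi)=\psi_0(\xi_1)\psi_0(\lambda_0\xi_2)$ with an even function $0\neq\psi_0\in C_c^\infty(-\frac12,\frac12)$. Then $K=\operatorname{diag}(K_1,K_2)$, and Plancherel's theorem shows that $K_2/K_1\to\infty$ as $\lambda_0\to\infty$. Fix $\lambda_0\geq1$ with $K_1\ne K_2$. Setting $\alpha=(K_1+K_2)/8\pi$ and $\beta=(K_1-K_2)/4\pi\ne0$, the dipole in (5.1) becomes

$$D=\vartheta\cdot\frac{Kx}{2\pi d^2}=\vartheta\cdot(\nabla\Theta+\beta Z),\qquad\Theta=\alpha\log d^2+\frac\beta2\,\frac{x_1^2-x_2^2}{d^2}\,. \tag{7.2}$$

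Define $\Theta_r$ by replacing $d^2$ with $r^2+d^2$ in $\Theta$, and multiplying by a fixed cutoff which is $1$ near the origin and is supported in $d<\frac1{16}$. Then $|\nabla^j\Theta_r|\lesssim(r+d)^{-j}$ for $j\ge1$, and $|\nabla\Theta_r-\nabla\Theta|\lesssim r^2d^{-3}+1$ for $d>2r$. Hence $\Theta_r$ and $\nabla\Theta_r-1_{\{d>2r\}}\nabla\Theta$ are bounded in $L^2(\Omega)$.

With $h$ from (5.1) let

$$\sigma=\max\{\gamma_k^{1/4},r\},\qquad\varepsilon=\sigma r^{s-1},\qquad b=\varepsilon^2r^2\Delta\Theta_r,$$

$$a^\circ=1+\varepsilon h,\qquad a_k^\dagger=a^\circ+b .$$

Then $r^s\le\varepsilon\le r$, and

$$\|\varepsilon h\|\lesssim\sigma,\qquad\|b\|\lesssim\varepsilon^2r^{1-s}\le\sigma^2,\qquad\|b\|_{L^\infty}\lesssim\varepsilon^2,\qquad\|b\|_{L^2}\lesssim\varepsilon^2r .$$

In particular, $a_k^\dagger\to1$ in $\mathcal X$.

*Step 2: the data.* Integrate (5.2) and (5.3) with respect to $\varepsilon$. By (6.3), the part of $F(a^\circ)-F(1)$ on $B_k=\{d\le2r\}$ has norm

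$$\lesssim\varepsilon r\,(\gamma_kr^{2s}\ell)^{1/2}\le\gamma_k^{1/4}\,\varepsilon^2r^2\ell^{1/2}.$$

Outside $B_k$ it differs from $\varepsilon^2w_2$ by a function of norm $\lesssim\varepsilon r^{s+3}+\varepsilon^3r^2\ell^{1/2}\lesssim\varepsilon^2r^2$. By (5.4), $w_2-r^2D$ has norm $O(r^2)$ there. Thus, in $\mathcal Y$,

$$F(a^\circ)-F(1)=\varepsilon^2r^2\big(D\,1_{\{d>2r\}}+o(\ell^{1/2})\big). \tag{7.3}$$

Let $w=u(a_k^\dagger)-u(a^\circ)$. By (3.1)–(3.3), $\|w\|_1\lesssim\varepsilon^2r$ and $\|u(a_k^\dagger)-u_*\|_1\lesssim\varepsilon r$. Furthermore,

$$L\big(w-u'(1)b\big)=\operatorname{div}\big(b\,\nabla(u(a_k^\dagger)-u_*)+\varepsilon h\nabla w\big),$$

$$L\big(u'(1)b+\varepsilon^2r^2\,\vartheta\cdot\nabla\Theta_r\big)=\varepsilon^2r^2\operatorname{div}(\Theta_r\,\vartheta').$$

The energy estimate gives

$$\|w+\varepsilon^2r^2\vartheta\cdot\nabla\Theta_r\|_0\lesssim\varepsilon^3r+\varepsilon^2r^2\lesssim\varepsilon^2r^2 .$$

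Adding $w$ to (7.3) therefore removes the gradient part of (7.2). The $L^2$ norms of $Z$ on $2r<d<4r$ and on $d>\varrho/2$ are $o(\ell^{1/2})$, and hence

$$y_k=\varepsilon^2r^2\big(\beta v^\circ+o(\ell^{1/2})\big). \tag{7.4}$$

*Step 3: an element orthogonal to the range.* Let $0\le\kappa\le1$ be a smooth function supported in $[3r,\varrho]$, equal to $1$ on $[4r,\varrho/2]$, and with $|\kappa^{(j)}(d)|\lesssim d^{-j}$. Put

$$\lambda(d)=\int_d^\infty\kappa(\tau)\,\frac{d\tau}\tau,\qquad\Psi_0=\tfrac14x_1x_2\,\lambda(d).$$

Then $|\nabla\Psi_0|\lesssim1$ and

$$-\Delta\Psi_0=\big(\kappa(d)+\tfrac14d\,\kappa'(d)\big)\frac{x_1x_2}{d^2}\,,\qquad(\partial_2,-\partial_1)\,\frac{x_1x_2}{d^2}=Z . \tag{7.5}$$

For $d\le3r$ the function $\Psi_0$ is a harmonic polynomial. It is completed to a solution of the backward heat equation by a series of Tychonoff's type [17]. With a smooth cutoff $\chi$ equal to $1$ on $[0,\frac52]$ and to $0$ on $[3,\infty)$, let

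$$\Psi=\theta\,\Psi_0+\Psi_1,\qquad\Psi_1=\tfrac14\lambda(0)\,\chi(d/r)\,x_1x_2\sum_{j\ge1}\frac{2\,(-1)^j\,\theta^{(j)}(t)\,d^{2j}}{4^j\,j!\,(j+2)!}\,.$$

By the choice of $\theta$ the series converges with all its derivatives. The identity

$$\Delta(d^{2j}x_1x_2)=4j(j+2)\,d^{2j-2}x_1x_2$$

shows that $(\partial_t+\Delta)\Psi=0$ for $d<\frac52r$. Since $\lambda(0)\le\ell$, one also has $|(\partial_t+\Delta)\nabla\Psi_1|\lesssim\ell r\lesssim1$. Now define

$$p(x,t)=\partial_2\Psi(x,t)-\partial_1\Psi(x,t-\tfrac16),\qquad v=-(\partial_t+\Delta)p .$$

The function $v$ is supported in $\{\frac52r\le d\le\varrho\}\subset\omega_\gamma$. By (7.5), $|v-v^\circ|\lesssim1/d$ on the two annuli $3r\le d\le4r$ and $\varrho/2\le d\le\varrho$, and $|v-v^\circ|\lesssim1$ elsewhere. Therefore,

$$\|v-v^\circ\|\lesssim1 . \tag{7.6}$$

The first term of $p$ is supported where $\nabla u_*=(\theta_1,0)$, and the second where $\nabla u_*=(0,\theta_2)$. For every $e\in\mathcal X$ it follows from (3.2) that

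$$\langle F'(1)e,v\rangle=-\int_0^1\!\!\int_\Omega e\,\nabla u_*\cdot\nabla p\,dx\,dt=-\int_0^1\!\!\int_\Omega e\,\theta\,(\partial_1\partial_2\Psi-\partial_2\partial_1\Psi)\,dx\,dt=0 .$$

Hence $\|y_k-F'(1)e\|\ge|\langle y_k,v\rangle|/\|v\|$ for all $e$. By (7.4) and (7.6), $y_k\neq0$ for large $k$, and the right-hand side equals $(1-o(1))\|y_k\|$. This proves (7.1). □

## 8. Concluding remarks.

Theorem 7.1 uses no property of the conjugate gradient method. It applies to every inexact Newton scheme which requires the linearized residual to be reduced by a fixed factor, including the regularizing Levenberg–Marquardt scheme of [6]. For the same source $f$ and any set of density $\varphi(r)$, by contrast, Theorem 4.3 and (H2) give convergence from $a_0=1$ to every nearby $a^\dagger$. In two dimensions the order $r^{2s}\log(1/r)$ is therefore sharp for the algorithm itself, and not only for its hypotheses.

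The negative results exclude a neighborhood of $a_*$ in which the algorithm works for *all* pairs $a_0,a^\dagger$, which is what [7] provides under (1.1). The exact solutions in the counterexamples vary with $k$. No claim is made about local convergence to one fixed $a^\dagger$, or about the long-term behavior when the inner iteration is cut off without (2.2) being met.

Periodicity and the start from rest have been assumed to avoid boundary and initial layers in Lemma 5.1. The exact form of the criterion near a physical boundary, or for flows which violate (2.1), is not determined here.
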